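\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ID}{\mathbf{ID}}

\title{CNFs and DNFs with a Prescribed Number of Solutions:\\ Tight Worst-Case Bounds in the Block Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reductions from weighted to unweighted model counting need small formulas with a prescribed number of solutions. Let $\beta(k)$ be the least number of terms or clauses in a DNF or CNF with exactly $k$ solutions. For $k$ with $n$ binary digits and $b$ blocks of ones, Chandran, Gajjala and Meel proved $\beta(k)\le b+1$ and $\beta(k)=O(\sqrt n\log n)$. They conjectured a bound polynomial in $\log b$.

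We determine the worst case in both parameters. For all $1\le b\le n$, the maximum of $\beta(k)$ over integers with at most $n$ digits and at most $b$ blocks is
\[
\Theta\Bigl(\min\Bigl\{b,\ \log n+\frac{\log^2(4b)}{\log\log(4b)}\Bigr\}\Bigr).
\]
If the length is unrestricted and $b\ge2$, the maximum is exactly $b+1$, so the conjecture is false. We also prove a corrected form of it. For every $k$, the value $\beta(k)$ lies between $\Omega(\sigma+\log b)$ and $O((\sigma+\log b)^2)$, where $\sigma$ counts the dyadic scales of the block boundaries, measured from the leading digit. All our upper bounds are attained by monotone DNFs.
\end{abstract}

\section{Introduction}

Model counting asks for the number of satisfying assignments, or solutions, of a Boolean formula. Its weighted version can be reduced to the unweighted one by replacing each weight with a small formula that has a prescribed number of solutions \cite{CFMV,DFM}. This led Chandran, Gajjala and Meel \cite{CGM} to the following quantity.

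\begin{definition}
For an integer $k\ge1$, let $\beta(k)$ be the least $t\ge1$ such that some DNF with $t$ terms, or some CNF with $t$ clauses, has exactly $k$ solutions. The number of variables is unrestricted, and variables may be unused. Let $\alpha(k)\ge\beta(k)$ be the same minimum over monotone DNFs.
\end{definition}

The \emph{block count} $bl(k)$ is the number of maximal runs of ones in the binary expansion of $k$. The construction of \cite{CFMV} gives $\beta(k)=O(\log k)$. The best published bounds that we know of are those of \cite[Theorem 1.3]{CGM}: for $k\ge3$,
\[
\log(bl(k)+1)\le\beta(k)\le\min\bigl\{20\sqrt{\log k}\,\log\log k,\ bl(k)+1\bigr\}.
\]
Similar inverse problems, in which the number of points or vertices is restricted, have been studied for topologies \cite{RT} and for independent sets \cite{KN}.

The upper bound above depends on the length of $k$ and on its block count. Our main result replaces it by the best possible function of these two parameters, up to a constant factor. Put
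\[
\Lambda(b)=\frac{\log^2(4b)}{\log\log(4b)}.
\]

\begin{theorem}[Main Result]\label{thm:main}
Let $1\le b\le n$. Every $k$ with at most $n$ binary digits and at most $b$ blocks satisfies
\[
\beta(k)\le\alpha(k)=O\bigl(\min\{b,\ \log n+\Lambda(b)\}\bigr),
\]
and some such $k$ satisfies $\beta(k)=\Omega(\min\{b,\ \log n+\Lambda(b)\})$.
\end{theorem}

Thus the costs of the length and of the blocks add. For example, $O(\log\log k)$ terms suffice whenever there are at most $2^{\sqrt{\log n}}$ blocks, wherever these blocks are placed.

Conjecture 1.4 of \cite{CGM} asserts that $\beta(k)$ is bounded by a polynomial in $\log bl(k)$. In fact the linear bound cannot be lowered even by one.

\begin{theorem}\label{thm:exact}
For every $b\ge2$, the maximum of $\beta(k)$ over all $k$ with $bl(k)=b$ is $b+1$.
\end{theorem}

One further parameter accounts for this failure.

\begin{definition}
An integer $k\ge1$ with $n$ digits and $b$ blocks has a unique expression
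\begin{equation}\label{eq:depths}
k=\sum_{i=1}^{2b}(-1)^{i+1}2^{n-d_i},\qquad 0=d_1<d_2<\dots<d_{2b}\le n,
\end{equation}
in which each block supplies two consecutive summands. We call the $d_i$ the \emph{depths} of $k$. The \emph{scale count} $sc(k)$ is the number of distinct values among $\lfloor\log d_2\rfloor,\dots,\lfloor\log d_{2b}\rfloor$.
\end{definition}

For instance, $824=1100111000_2$ has depths $0,2,4,7$ and scale count $2$.

\begin{theorem}\label{thm:scale}
For every $k\ge1$, with $b=bl(k)$ and $\sigma=sc(k)$,
\[
\max\{\sigma/12,\ \log b\}\le\beta(k)\le\alpha(k)=O\Bigl(\sigma\log\frac{4b}{\sigma}+\Lambda(b)\Bigr).
\]
In particular, $\beta(k)$ lies between $\Omega(\sigma+\log b)$ and $O((\sigma+\log b)^2)$.
\end{theorem}

This determines each individual value $\beta(k)$ up to a factor $O(\log 4b)$. It also shows that $\beta$ is polylogarithmic in the block count on a set of integers if and only if the scale count is. The term $\sigma\log(4b/\sigma)$ is needed for suitable $k$ (Lemma~\ref{lem:tight}). At the other extreme, one distant leading digit makes any pattern of blocks as cheap as the lower bound of \cite{CGM} allows.

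\begin{corollary}\label{cor:pad}
There is an absolute constant $C$ such that, if $k$ has $n$ digits and $b$ blocks and $N\ge\max\{2n,(2b)^C\}$ is an integer, then $\beta(2^N+k)=\Theta(\log 2b)$.
\end{corollary}

We take from \cite{CGM} the language of ideals, the splitting and lifting operations, the use of inclusion--exclusion for lower bounds, and the idea of storing digits in the sizes of intersections. The construction there uses intersections of two sets. We use intersections of logarithmically many sets, and the difficulty is to cancel all the unwanted terms of inclusion--exclusion. The main new tool is a formula in which exponentially many such terms cancel exactly, and in which many of them can then be adjusted one at a time.

\paragraph*{Organization:} Section~\ref{sec:ideals} recalls the connection with ideals. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:end} lists open problems.

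\section{Connection to Ideals of Set Systems}\label{sec:ideals}

\subsection{Notation}
Logarithms have base $2$, and all implied constants are absolute. A \emph{signed power} is a number $\pm2^e$ with $e\ge0$ an integer. No variable occurs twice in a term or clause.

Families of sets are indexed, and may contain repeated sets. The \emph{ideal} generated by a family $\mathcal S=(S_i)$ of subsets of a finite ground set is $\ID(\mathcal S)=\bigcup_i2^{S_i}$. We write $f(J)=|\bigcap_{i\in J}S_i|$, with $f(\emptyset)$ the size of the ground set. Inclusion--exclusion gives
\begin{equation}\label{eq:ie}
|\ID(\mathcal S)|=\sum_{J\ne\emptyset}(-1)^{|J|+1}2^{f(J)}.
\end{equation}

\subsection{Ideals and Monotone DNFs}
Associate with each term of a monotone DNF the set of variables that it omits. An assignment is a solution exactly when its set of false variables lies in the ideal generated by these sets. Hence $\alpha(k)$ is the least number of sets that generate an ideal of size $k$ \cite[Theorem 2.4]{CGM}. We use two more facts from that paper.

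\begin{lemma}[{\cite[Observation 3.4 and Lemma 4.4]{CGM}}]\label{lem:known}
If $k\ge1$ is a sum of $m$ signed powers, then $bl(k)\le m$. For every $k\ge1$ we have $\alpha(k)\le bl(k)+1$.
\end{lemma}

The \emph{pattern} of an element $v$ of the ground set is $\{i:v\in S_i\}$. The usual M\"obius inversion lets us alter a single intersection size.

\begin{observation}\label{obs:mobius}
Fix a set $I$ of indices and an integer $\epsilon$. If, for every $P\subseteq I$, the number of elements with pattern $P$ is changed by $(-1)^{|I\setminus P|}\epsilon$, then $f(I)$ changes by $\epsilon$ and every other $f(J)$ is unchanged. The same holds modulo any positive integer.
\end{observation}
\begin{proof}
The change in $f(J)$ is $\epsilon\sum_{J\subseteq P\subseteq I}(-1)^{|I\setminus P|}$, which vanishes unless $J=I$.
\end{proof}

\section{Proof of Lower Bounds}\label{sec:lower}

Consider a DNF or CNF with $t$ terms or clauses and exactly $k\ge1$ solutions, where $k$ has $n$ digits. For $1\le i\le t$, let $S_i$ be the set of variables omitted by the $i$th term or clause. For a CNF we add an index $0$, with $S_0$ the set of all variables. Put $s=\max_i|S_i|$, and put $g(J)=s-f(J)$ for nonempty $J$. The function $g$ is nonnegative and nondecreasing under inclusion.

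The assignments satisfying a term, or falsifying a clause, form a subcube. The subcubes indexed by $J$ have empty intersection if two of them fix a variable in opposite ways. Otherwise they share $2^{f(J)}$ points. Therefore
\begin{equation}\label{eq:signed}
k=\sum_J\varepsilon_J2^{s-g(J)},\qquad\varepsilon_J\in\{0,\pm1\},
\end{equation}
with at most $2^t$ nonzero summands. For a CNF, only $J=\{0\}$ and sets avoiding $0$ are used. The $\varepsilon_J$ are determined by the type of the formula and its conflicting pairs.

We also have $|s-n|\le t$. For a DNF this follows from $2^s\le k\le t2^s$. For a CNF it follows from $2^{s-t}\le k\le2^s$, where the first inequality comes from taking a solution and fixing one true literal in each clause.

\begin{observation}\label{obs:near}
For every depth $d$ of $k$ there is a $J$ with $\varepsilon_J\ne0$ and $|g(J)-d|\le2t+1$.
\end{observation}
\begin{proof}
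Put $e=n-d$. The digits of $k$ in positions $e$ and $e-1$ differ, where position $0$ is the least significant and position $-1$ holds $0$. Suppose that no nonzero summand of \eqref{eq:signed} has its exponent in $[e-t-1,e]$. Then $k=2^{e+1}q+r$ for integers $q,r$ with $|r|\le2^{e-2}$. The two digits are then both $0$ if $r\ge0$, and both $1$ if $r<0$, a contradiction. So some exponent $s-g(J)$ lies in that interval, and the claim follows from $|s-n|\le t$.
\end{proof}

Form the complete graph on the indices. Give vertex $i$ the weight $g(\{i\})$ and edge $ij$ the weight $g(\{i,j\})$. Note that
\begin{equation}\label{eq:edge}
|S_i\setminus S_j|\le g(\{i,j\}).
\end{equation}
Fix a minimum spanning tree; it has at most $t$ edges. Let $G_x$ consist of all vertices and the edges of weight at most $x$. By the standard exchange property of minimum spanning trees, the tree edges of weight at most $x$ span every component of $G_x$. If $g(J)\le x$, then $J$ lies in one component of $G_x$.

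\begin{observation}\label{obs:closure}
Let $\overline J$ be the union of the components of $G_x$ that meet $J$. Then $g(\overline J)-g(J)$ is at most the total weight of the tree edges of weight at most $x$.
\end{observation}
\begin{proof}
Root the tree of each such component at a vertex of $J$. An element counted by $f(J)$ but not by $f(\overline J)$ lies in $S_i\setminus S_j$ for some parent $i$ and child $j$. Now apply \eqref{eq:edge}.
\end{proof}

\begin{lemma}\label{lem:intervals}
The values $g(J)$ with $\varepsilon_J\ne0$ are covered by at most $\max\{2t-1,t+1\}$ real intervals of the form $[W/2,W]$.
\end{lemma}
\begin{proof}
For a DNF, list the $2t-1$ weights of the vertices and tree edges. For a CNF, list the $t+1$ vertex weights. We claim that $x=g(J)$ is at most the sum of those listed weights that are at most $x$. For a DNF, choose $i\in J$ and apply Observation~\ref{obs:closure} to $\{i\}$, noting that $J\subseteq\overline{\{i\}}$. For a CNF, $g(J)$ is the number of variables occurring in the clauses of $J$, so $g(J)\le\sum_{i\in J}g(\{i\})$.

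Sort the list as $0=w_1\le w_2\le\cdots$, and put $W_j=w_1+\dots+w_j$. Take the least $j\ge1$ with $W_j\ge x$. By the claim, $j$ exists and $w_j\le x$. Hence $x\le W_j=W_{j-1}+w_j\le2x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is in Lemma~\ref{lem:known}. Define $k$ by \eqref{eq:depths}, with $d_i=4^ib$ for $2\le i\le2b$ and $n=d_{2b}$. Suppose that $t\le b$. Observation~\ref{obs:near} gives values $g_1,\dots,g_{2b}$ of $g$ with $|g_i-d_i|\le3b$. These satisfy $g_{i+1}>2g_i$, so no two lie in one interval $[W/2,W]$. But Lemma~\ref{lem:intervals} covers them by at most $2b-1$ such intervals, since $b\ge2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:scale}]
Equation \eqref{eq:signed} and Lemma~\ref{lem:known} give $b\le2^t$. By Observation~\ref{obs:near} and Lemma~\ref{lem:intervals}, the depths $d\ge4t+2$ lie in at most $2t$ intervals $[W/3,2W]$. On each of these, $\lfloor\log d\rfloor$ takes at most four values. The smaller positive depths give at most $1+\log(4t+1)\le4t$ values. Thus $\sigma\le12t$.
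\end{proof}

The term $\Lambda(b)$ is forced by counting.

\begin{lemma}\label{lem:count}
For every $n\ge1$, some $k$ with $n$ digits has $\beta(k)=\Omega(\Lambda(n))$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large. Put $L=\log n$, $q=\lfloor L/(10\log L)\rfloor$ and $D_j=n/L^{5j}$, so that $D_q\ge\sqrt n$. For $0\le j<q$, call a formula with an $n$-digit number of solutions \emph{thin at $j$} if $t\le L^2$ and at most $L/4$ tree edges have weight in $(D_{j+1},D_j]$.

Fix $j$, write $D=D_j$ and $x=D_{j+1}$, and take a formula that is thin at $j$. Each component of $G_D$ consists of at most $L/4+1$ components of $G_x$. Call a variable \emph{irregular} if it lies in some but not all of the sets of some component of $G_x$. By \eqref{eq:edge}, applied along the tree, there are at most $2tx$ irregular variables. Record the following data.
\begin{itemize}
\item The type of the formula, $t$, $s-n$, the conflicting pairs, and the components of $G_x$ and $G_D$. This takes $O(L^4)$ bits.
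\item The list of patterns of the irregular variables. This takes $O(t^2x)=O(D/L)$ bits.
\item For each nonempty union of components of $G_x$ inside one component of $G_D$, the number of regular variables lying in all its sets. This takes $O(tn^{1/4}L)$ bits.
\end{itemize}
The total is $O(D/L)$ bits. A regular variable is counted by $f(J)$ if and only if it is counted by $f(\overline J)$. So the record determines every summand of \eqref{eq:signed} for which $J$ lies in a component of $G_D$. All other summands have $g(J)>D$, and their absolute values add up to at most $2^{n+2t-D}$. Hence formulas thin at $j$ account for at most $2^{n-D+O(D/L)}\le2^{n-\sqrt n/2}$ values of $k$.

As $q2^{n-\sqrt n/2}<2^{n-1}$, some $n$-digit $k$ has no formula that is thin at any $j$. Every formula for this $k$ has $t\ge\min\{L^2,qL/4\}=\Omega(L^2/\log L)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
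Put $b'=\min\{b,1+\lfloor\frac12\log n\rfloor\}$. The $n$-digit number with depths $0,1,2,4,\dots,2^{2b'-2}$ has $b'$ blocks and scale count $2b'-1$. It therefore needs $\Omega(\min\{b,\log n\})$ terms or clauses. Lemma~\ref{lem:count} gives a number with $b\le n$ digits, and so with at most $b$ blocks, that needs $\Omega(\Lambda(b))$. The harder of these two numbers proves the bound.
\end{proof}

\section{Proof of Upper Bounds}\label{sec:upper}

We divide the summands of \eqref{eq:depths} according to depth. Depths up to a fixed power of $2b$ are handled digit by digit. Beyond that point we treat a whole range of depths at once, at a cost that does not depend on how deep the range lies.

\subsection{Technical Preliminaries}

It is convenient to allow subtraction until the last step.

\begin{definition}
For an integer $z$ and a real $N\ge0$, consider all expressions
\[
z=\sum_{j=1}^{a}|\ID(\mathcal S_j)|-\sum_{l=1}^{c}2^{e_l},
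\]
where each $\mathcal S_j$ is a nonempty family on a ground set of at most $N$ elements, and each $e_l$ is an integer in $[0,N]$. The \emph{cost} $\kappa_N(z)$ is the least value of $c+\sum_j|\mathcal S_j|$.
\end{definition}

The cost is subadditive in $z$ and nonincreasing in $N$. A signed power with exponent at most $N$ costs $1$. The number of solutions of a monotone DNF with $t$ terms and at most $N$ variables costs at most $t$. Adding $e$ common new elements to all sets gives the \emph{lifting} inequality
\[
\kappa_{N+e}(2^ez)\le\kappa_N(z).
\]

\begin{lemma}[Assembly lemma]\label{lem:assembly}
Let $k=k_0+z$, where $k_0$ is an integer with $k_0>2^N\kappa_N(z)$. Then $\alpha(k)\le2\,bl(k_0)+2\kappa_N(z)+1$.
\end{lemma}
\begin{proof}
Take an optimal expression for $z$, and put $k_1=k_0-\sum_l2^{e_l}+a\ge1$. This is a sum of at most $2\,bl(k_0)+\kappa_N(z)$ signed powers. By Lemma~\ref{lem:known}, an ideal of size $k_1$ is generated by at most $2\,bl(k_0)+\kappa_N(z)+1$ sets. Place this family and all the $\mathcal S_j$ on disjoint ground sets. Their ideals share only the empty set, so together they generate an ideal of size $k_1+\sum_j(|\ID(\mathcal S_j)|-1)=k$.
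\end{proof}

\subsection{A Digit-by-Digit Bound}

\begin{lemma}[Digit lemma]\label{lem:digit}
For all integers $r,s\ge1$ and $z$, there is a family $\mathcal S$ of $2r+2s+1$ sets, on $(s+1)2^r+rs+s^2$ elements, with $|\ID(\mathcal S)|\equiv z\pmod{2^{s2^r}}$.
\end{lemma}
\begin{proof}
Take disjoint sets $B_0,\dots,B_{r-1}$ and $W_0,\dots,W_{2s}$, with $|B_i|=(2^i+1)s$ and $|W_j|=\lceil j/2\rceil$. Let $B$ and $W$ be their respective unions. For $0\le i<r$ and $c\in\{0,1\}$, let $S_{i,c}$ consist of $(B\cup W)\setminus B_i$ and $c2^is$ elements of $B_i$. For $0\le j\le2s$, let $R_j=B\cup W_j$. These sets form the initial family.

For $a=0,1,\dots,2^r-1$ in turn, we add one new element. We assume that the size of the ideal is congruent to $z$ modulo $2^{as}$ before step $a$, and make it so modulo $2^{(a+1)s}$. Write $a=\sum_ia_i2^i$ in binary, and let $J_a$ index the $r$ sets $S_{i,a_i}$. Put the new element into these sets and into the sets $R_j$ with $j\in K$, where $K\ni0$ is to be chosen. The ideal grows by the size $\Delta$ of the ideal that the chosen sets generated before the step.

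Expand $\Delta$ by \eqref{eq:ie}. An intersection that omits some $S_{i,a_i}$ contains all of $B_i$, and at least $a_l2^ls$ elements of every other $B_l$. Its size is thus at least $(a+1)s$. An intersection that uses all of $J_a$ contains exactly $as$ elements of $B$, and no element added at an earlier step. Applying inclusion--exclusion inside $W$, we get
\[
\Delta\equiv(-1)^{r+1}2^{as}\Bigl(2^{|W|}-1-\sum_{j\in K}(2^{|W_j|}-1)\Bigr)\pmod{2^{(a+1)s}}.
\]
In the list $1,1,3,3,\dots,2^s-1,2^s-1$, each entry exceeds the sum of the earlier ones by at most $1$. Its subset sums therefore cover all residues modulo $2^s$, and a suitable $K$ exists. The final ground set has $|B|+|W|+2^r$ elements, as claimed.
\end{proof}

\begin{corollary}\label{cor:dense}
For integers $N\ge1$ and $0\le z<2^N$, we have $\kappa_N(z)=O(\Lambda(N))$.
\end{corollary}
\begin{proof}
For large $N$, take $r=\lfloor\log(N/\log N)\rfloor$ and $s=\lfloor N/2^r\rfloor-2$. Lemma~\ref{lem:digit} gives $O(\log N)$ sets on at most $(s+2)2^r\le N$ elements. With $N'=N-s2^r\le3N/\log N$, we can write
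\[
z=|\ID(\mathcal S)|-\eta2^N+2^{N-N'}z',\qquad\eta\in\{0,1\},\quad0\le z'<2^{N'}.
\]
By lifting, $\kappa_N(z)\le O(\log N)+\kappa_{N'}(z')$. Iterate, and let $L$ be the logarithm of the initial length. While the length exceeds $2^{\sqrt L}$, each step divides it by at least $\sqrt L/3$. This phase has $O(L/\log L)$ steps. Another $O(\sqrt L)$ steps bring the length down to a constant. Each step costs $O(L)$.
\end{proof}

\subsection{The Main Construction}

Our main technical result says that $2^h$ arbitrary signed powers cost only $O(h)$, provided that the range of exponents is long enough and there is a little room above it.

\begin{theorem}\label{thm:window}
Let $h\ge2$ be an integer and let $E\ge2^{410h}$. If $z$ is a sum of at most $2^h$ signed powers with exponents less than $E$, then $\kappa_{(1+2^{-h})E}(z)=O(h)$.
\end{theorem}

We prove this in Section~\ref{sec:window}, after deducing the results of the introduction.

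\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:scale}]
Let $k$ have exactly $n$ digits and $b$ blocks; this suffices because $\Lambda$ is increasing. The bound $O(b)$ is in Lemma~\ref{lem:known}. Put $h=\lceil\log b\rceil+3$ and $D_0=2^{411h}$. If $n\le h$, that lemma gives $\alpha(k)=O(h)$, so assume $n>h$.

Write $k=k_0+z$, where $z=k\bmod2^{n-h}$. Then $bl(k_0)\le h$ and $k_0\ge2^{n-1}$. Since $z$ has at most $b$ blocks, $\kappa_{n-h}(z)\le2b\le2^{h-2}$. So Lemma~\ref{lem:assembly} applies and gives
\begin{equation}\label{eq:reduce}
\alpha(k)\le2h+2\kappa_{n-h}(z)+1.
\end{equation}

Let $z_2$ be the sum of the summands of \eqref{eq:depths} with depth at least $D_0$, and let $z_1=z-z_2$. Since these summands alternate in sign and decrease in size, $|z_2|\le2^{n-D_0}$. With $D_1=\min\{n,D_0\}$, the number $z_1=(k-z_2)-k_0$ is a multiple of $2^{n-D_1}$. Hence
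\[
z_1=\eta2^{n-h}+2^{n-D_1}z',\qquad\eta\in\{0,\pm1\},\quad0\le z'<2^{D_1-h}.
\]
Corollary~\ref{cor:dense} and lifting give $\kappa_{n-h}(z_1)=O(\Lambda(D_0))=O(\Lambda(b))$.

\smallskip\noindent\emph{Claim.} Let $3\le u\le h$ and $D\ge D_0$ be integers. If $y$ is a sum of at most $2^u$ summands of \eqref{eq:depths}, all with depths in $[D,2^{u-2}D]$, then $\kappa_{n-h}(y)=O(u)$.

\smallskip
To see this, we may assume $D\le n$. Put $D'=\min\{n,2^{u-2}D\}$ and $E=D'-D/2\ge2^{410u}$. The exponents in $y/2^{n-D'}$ lie between $0$ and $D'-D<E$. Also
\[
(1+2^{-u})E\le D'-D/4\le D'-h.
\]
The claim follows from Theorem~\ref{thm:window} and lifting by $n-D'$.

We now group the summands of $z_2$ in two ways. First, cover $[D_0,n]$ by at most $1+(\log n)/(h-2)$ intervals of ratio $2^{h-2}$, and use the claim with $u=h$. This gives $\kappa_{n-h}(z_2)=O(h+\log n)$, and \eqref{eq:reduce} yields Theorem~\ref{thm:main}.

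Second, group the positive depths by $\lfloor\log d_i\rfloor$, and let $m_1,\dots,m_\sigma$ be the sizes of the groups. Their sum is less than $2b$. Use the claim with $u=\max\{3,\lceil\log m_j\rceil\}$ on each group belonging to $z_2$. By concavity,
\[
\kappa_{n-h}(z_2)=O\Bigl(\sum_{j=1}^{\sigma}\log2m_j\Bigr)=O\Bigl(\sigma\log\frac{4b}{\sigma}\Bigr),
\]
and \eqref{eq:reduce} yields Theorem~\ref{thm:scale}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pad}]
The number $2^N+k$ has $b+1$ blocks, which gives the lower bound. Apart from $0$ and $1$, its depths lie in $[(N+1)/2,N+1]$. Run the preceding proof on this number. If $C$ is large enough, then $N/2\ge D_0$, so $k_0=2^N$, $z_1=0$ and $z_2=k$. At most two applications of the claim, together with \eqref{eq:reduce}, give the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}\label{sec:window}

There are two steps. We first produce the desired powers, together with an error that is a polynomial in $2^\delta$ for a large integer $\delta$. We then show that every such polynomial is cheap.

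\begin{lemma}[Rounding lemma]\label{lem:round}
Let $r,h,\delta\ge1$ be integers, and put $M=4^r+2^{r+2h+1}$. Let $z=\varepsilon\sum_{\nu=1}^m2^{e_\nu}$, where $\varepsilon=\pm1$, $m\le2^h$ and the $e_\nu$ are integers in $[0,4^r\delta)$. There is a family $\mathcal S$ of at most $4r+2h+2$ sets, on at most $M\delta$ elements, such that
\[
|\ID(\mathcal S)|=z+\sum_{j=0}^Mc_j2^{j\delta}\qquad\text{with integers }|c_j|\le2^{4r+2h+2}.
\]
\end{lemma}
\begin{proof}
Let $B$ be the disjoint union of $B_0,\dots,B_{r-1}$, where $|B_i|=3\cdot4^i\delta$. For $0\le i<r$ and $0\le a\le3$, let $S_{i,a}$ consist of $B\setminus B_i$ and the first $a4^i\delta$ elements of $B_i$. Choose $h'\in\{h,h+1\}$ with $(-1)^{r+h'+1}=\varepsilon$, and add $h'$ pairs of copies of $B$ to the family. So far every $f(J)$ is a multiple of $\delta$.

Write $e_\nu=j_\nu\delta+\epsilon_\nu$ with $0\le\epsilon_\nu<\delta$. Let $I_\nu$ index the $r$ sets $S_{i,a}$ given by the base-$4$ digits of $j_\nu$, and one set from each pair, given by the binary digits of $\nu-1$. The $I_\nu$ are distinct, they all have size $r+h'$, and $f(I_\nu)=j_\nu\delta$.

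For each $\nu$ and each $P\subseteq I_\nu$, add new elements with pattern $P$. Add $\epsilon_\nu$ of them if $|I_\nu\setminus P|$ is even, and $\delta-\epsilon_\nu$ if it is odd. At most $2^{r+2h+1}\delta$ elements are added. No $I_\nu$ contains another, so now $f(I_\nu)=e_\nu$. By Observation~\ref{obs:mobius} modulo $\delta$, every other $f(J)$ is still a multiple of $\delta$. The lemma follows from \eqref{eq:ie}.
\end{proof}

For the second step we use monotone DNFs with two kinds of variables, \emph{ordinary} and \emph{marked}. For each setting of the marked variables, consider the probability that a uniform assignment of the ordinary variables satisfies the formula. The \emph{polynomial} of the formula is the unique multilinear polynomial in the marked variables that takes these values.

We need a polynomial with many different coefficients that almost completely cancel when all its variables are made equal. Write $\langle I\rangle=\sum_{i\in I}2^i$.

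\begin{lemma}[Cancellation lemma]\label{lem:cancel}
Let $U\ge1$ and $\delta\ge0$ be integers. There is a monotone DNF with at most $7U$ terms, $(2^U-1)\delta+5U-1$ ordinary variables, and marked variables $v_0,\dots,v_{U-1},w,w'$, whose polynomial $\frac12+\Psi$ has the following properties.
\begin{enumerate}
\item[(i)] $\Psi(p,\dots,p)=2^{-\delta-4}p$ as a polynomial in $p$.
\item[(ii)] For nonempty $I\subseteq\{0,\dots,U-1\}$, the coefficient of $\prod_{i\in I}v_i$ in $\Psi$ is $(-1)^{|I|-1}2^{-\delta\langle I\rangle-\gamma(I)}$. Here $\gamma(I)$ is an integer in $[0,4U]$, and $\gamma(I)=4U$ if $U-1\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $x_i=2^{-2^i\delta}$, so that $x_{i+1}=x_i^2$. We build formulas $F_{U-1},\dots,F_0$ with polynomials $\frac12+\Psi_i$, writing conjunction as a product. Start with $F_{U-1}=y\vee v_{U-1}T$, where $y$ is ordinary and $T$ is a conjunction of $2^{U-1}\delta+3$ further ordinary variables. Then $\Psi_{U-1}=v_{U-1}x_{U-1}/16$.

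Given $F_{i+1}$, let $T$ be a conjunction of $2^i\delta$ new ordinary variables. Together, $T$ and $F_{i+1}$ have at least $3\cdot2^i\delta+4$ ordinary variables. From these choose two variable-disjoint conjunctions $P,Q$ of length $2^i\delta+2$ each. From the same variables choose any conjunction $Z$ of length $3\cdot2^i\delta+4$. With five more new ordinary variables $y_1,\dots,y_5$, put
\[
F_i=y_1y_2\ \vee\ y_3y_4\ \vee\ y_1y_3y_5\ \vee\ y_1y_4(v_iT\vee F_{i+1})\ \vee\ y_2y_3w(P\vee Q)\ \vee\ y_2y_4ww'Z.
\]
After distributing, this adds seven terms and $2^i\delta+5$ ordinary variables. So $F_0$ has the stated size.

Seven of the sixteen settings of $y_1,\dots,y_4$ satisfy $y_1y_2\vee y_3y_4$. Each of the other four disjuncts is active in exactly one of the remaining settings, and these four settings are distinct. The disjunct $y_1y_3y_5$ therefore contributes $\frac1{16}\cdot\frac12$. Since $T$ and $F_{i+1}$ share no variables, the polynomial of $v_iT\vee F_{i+1}$ is $\frac12+\frac12v_ix_i+(1-v_ix_i)\Psi_{i+1}$. The constants add up to $(7+\frac12+\frac12)/16=\frac12$, and we obtain
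\begin{equation}\label{eq:rec}
16\Psi_i=\frac{v_ix_i}{2}+(1-v_ix_i)\Psi_{i+1}+w\Bigl(\frac{x_i}{2}-\frac{x_i^2}{16}\Bigr)+ww'\,\frac{x_i^3}{16}.
\end{equation}

Set all marked variables equal to $p$. If $\Psi_{i+1}$ becomes $px_i^2/16$, then the terms in $x_i^2$ and $x_i^3$ cancel in \eqref{eq:rec}, and $\Psi_i$ becomes $px_i/16$. This proves (i) by induction.

For (ii), set $w=w'=0$ and let $j=\max I$. No $\Psi_i$ has a constant term. So the coefficient of $v_j$ in $\Psi_j$ is $x_j/32$ if $j<U-1$, and $x_j/16$ if $j=U-1$. Each later step $i<j$ multiplies the coefficient by $-x_i/16$ if $i\in I$, and by $1/16$ otherwise. Hence $\gamma(I)=4j+5\le4U$ in the first case, and $\gamma(I)=4U$ in the second.
\end{proof}

\begin{lemma}[Polynomial lemma]\label{lem:poly}
Let $U\ge4$ and $\delta\ge2^{40U}$ be integers. For all integers $c_j$ with $|c_j|\le2^{4U}$,
\[
\kappa_{(2^U+1)\delta}\Bigl(\sum_{j=0}^{2^U-1}c_j2^{j\delta}\Bigr)=O(U).
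\]
\end{lemma}
\begin{proof}
\emph{The formula.} Put $U'=17U+3$. Apply Lemma~\ref{lem:cancel} with parameters $(U,\delta)$ and $(U',0)$, on disjoint sets of variables, to get polynomials $\frac12+\Psi$ and $\frac12+\Psi'$. The disjunction of the two formulas has $O(U)$ terms, $\mu=18U+7$ marked variables, and $N=(2^U-1)\delta+90U+13$ ordinary variables. Its polynomial is
\[
\Phi=\tfrac34+\tfrac12\Psi+\tfrac12\Psi'-\Psi\Psi'.
\]
For a set $A$ of marked variables, let $\phi_A$ be the coefficient of $\prod_{v\in A}v$ in $\Phi$.

Take a set $Y$ of $4^\mu$ new variables, and a subset $S_v\subseteq Y$ for each marked variable $v$. Replace $v$ by the conjunction of the variables in $Y\setminus S_v$. Finally, add $\delta-\lambda$ unused variables, where $\lambda=22U+1+2^{27U+12}\le\delta$. The result is a monotone DNF with $O(U)$ terms. It has at most $(2^U+1)\delta$ variables, because $90U+13+4^\mu\le\delta$.

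Let $f$ denote the intersection sizes of the family $(S_v)$ on $Y$. After the substitution, $\prod_{v\in A}v$ equals $1$ for exactly $2^{f(A)}$ assignments of $Y$. The number of solutions is therefore
\begin{equation}\label{eq:count}
\sum_A2^{N+\delta-\lambda}\,\phi_A\,2^{f(A)}.
\end{equation}

\smallskip\noindent\emph{A symmetric choice.} First let $Y$ have $2^\mu$ elements of each of the $2^\mu$ patterns. Then $f(A)=2^{2\mu-|A|}$ depends only on $|A|$. By Lemma~\ref{lem:cancel}(i),
\[
\sum_A\phi_Ap^{|A|}=2^{-1}+2^{-2}+(2^{-5}+2^{-\delta-5})p-2^{-\delta-8}p^2.
\]
Group \eqref{eq:count} by $|A|$. Since $N\ge\delta+8$, its value $z_0$ is a sum of five signed powers, with exponents at most $(2^U+1)\delta$.

\smallskip\noindent\emph{Many equal summands.} Fix $1\le j<2^U$, and let $I$ be the nonempty set with $\langle I\rangle=2^U-j$. Divide $\{0,\dots,U'-2\}$ into $8U+1$ pairs and $U$ spare indices. Form $I'$ from the index $U'-1$, one index of each pair, and the first $U-|I|$ spare indices. Let $A$ consist of the variables $v_i$ indexed by $I$ in the first formula and by $I'$ in the second. This gives $2^{8U+1}$ sets $A$ for each $j$. All have size $9U+2$, so $f(A)=2^{27U+12}$.

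By Lemma~\ref{lem:cancel}(ii), these sets have $\phi_A=\pm2^{-\delta\langle I\rangle-\gamma(I)-4U'}$, with a common sign. Our choice of $\lambda$ gives $N-\lambda-4U'+f(A)=(2^U-1)\delta$. Thus each of them contributes the same summand
\[
\pm2^{j\delta-\gamma(I)}
\]
to \eqref{eq:count}.

\smallskip\noindent\emph{Adjusting the summands.} Raising $f(A)$ by one doubles its summand, and lowering $f(A)$ by one halves it. If $c_j\ne0$, one of these two operations changes \eqref{eq:count} by an amount with the sign of $c_j$. That amount has absolute value $2^{j\delta-\gamma'}$, where $\gamma'\in\{\gamma(I),\gamma(I)+1\}$. Apply this operation to $2^{\gamma'}|c_j|\le2^{8U+1}$ of the sets $A$ belonging to $j$. The total change is exactly $c_j2^{j\delta}$.

Do this for all $j$, carrying out each operation by Observation~\ref{obs:mobius}. No other value of $f$ changes, and in particular $|Y|=f(\emptyset)$ is preserved. Each $A$ is used at most once, so there are at most $2^\mu$ operations. Each alters the number of elements of any pattern by at most one. These numbers started at $2^\mu$, so they stay nonnegative, and the required family exists.

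The final DNF has $z_0+\sum_{j\ge1}c_j2^{j\delta}$ solutions. Subtracting $z_0$ and adding $c_0$ costs at most $5+(4U+1)$ more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
By subadditivity we may treat the positive and negative powers separately. Put $r=5h$, $U=10h$ and $\delta=\lceil E/2^U\rceil\ge2^{40U}$. All exponents are less than $4^r\delta$. Lemma~\ref{lem:round} gives
\[
z=|\ID(\mathcal S)|-\sum_{j=0}^Mc_j2^{j\delta},\qquad M=2^U+2^{7h+1},\quad|c_j|\le2^{22h+2}\le2^{4U},
\]
where $\mathcal S$ has $O(h)$ sets on at most $M\delta$ elements.

Apply Lemma~\ref{lem:poly} to the coefficients $-c_j$ with $j<2^U$. Since $M<2^{U+1}$, the remaining part is $2^{(M-2^U+1)\delta}$ times a polynomial in $2^\delta$ of degree less than $2^U$. Apply the lemma to that polynomial and lift. This gives $\kappa_{(M+2)\delta}(z)=O(h)$. Finally,
\[
(M+2)\delta\le(2^U+2^{7h+2})(2^{-U}E+1)\le E+2^{2-3h}E+2^{U+1}\le(1+2^{-h})E.\qedhere
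\]
\end{proof}

\section{Conclusion and Open Problems}\label{sec:end}

The worst case of $\beta(k)$ is now known up to a constant factor for all bounds on the length and block count of $k$. It is known exactly when only the block count $b\ge2$ is given. The conjecture of \cite{CGM} is false, but it becomes true, with a quadratic polynomial, when $\log bl(k)$ is replaced by $sc(k)+\log bl(k)$. We have not optimized the constants, which are too large for practical encodings.

For an individual $k$, a gap of $O(\log4b)$ remains. Is there a simple function of the depths that gives $\beta(k)$ up to a constant factor and an additive $O(\Lambda(b))$? We also do not know whether Corollary~\ref{cor:pad} holds under the single assumption $N\ge2n$.

\appendix
\section{Deferred Proofs}

The following examples have $\beta(k)=\Omega(\sigma\log(4b/\sigma))$, matching the first term of the upper bound in Theorem~\ref{thm:scale}.

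\begin{lemma}\label{lem:tight}
For every integer $q\ge1$ and every power of two $m\ge2$, there is a $k$ with $sc(k)=q+1$, $bl(k)=qm/2+1$ and $\beta(k)\ge\frac16q\log m$.
\end{lemma}
\begin{proof}
Let $R$ be a power of two that is sufficiently large in terms of $q$ and $m$. Take $k$ with depths $0$, $1$ and $R^j(1+i/m)$, for $1\le j\le q$ and $0\le i<m$. It has the stated scale count and block count. Use the notation of Section~\ref{sec:lower} for an optimal formula. By Lemma~\ref{lem:known}, $t\le qm/2+2$, whatever the value of $R$.

Fix $j$, and put $x=3R^{j-1}$ and $y=3R^j$. Let $u_j$ count the vertices and tree edges with weight in $(x,y]$. Call a component of $G_x$ \emph{active} if it contains such a vertex or an end of such an edge. At most $2u_j$ components are active.

For each of the $m$ depths $R^j(1+i/m)$, choose $J$ by Observation~\ref{obs:near}. As $R$ is large, $(t+1)x<g(J)\le y$. If $J$ meets several components of $G_x$, they are all active, because $J$ lies in one component of $G_y$. If $J$ meets only one, Observation~\ref{obs:closure} shows that each vertex of $J$ has weight at least $g(J)-tx>x$, so that component is active too. Hence $\overline J$ is a union of active components.

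The same observation puts $g(\overline J)$ within $tx+2t+1<R^j/(2m)$ of the chosen depth. So the $m$ sets $\overline J$ are distinct, and $m\le2^{2u_j}$. Summing over $j$ gives $\frac12q\log m\le\sum_ju_j\le2t+1\le3t$.
\end{proof}

\end{document}
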